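# A Projection and Contraction Method for Complementarity Problems with an Unknown Separable Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun's projection and contraction method converges for a continuous complementarity problem on a box if solutions exist and all of them are Minty solutions. Later methods need only one Minty solution $x^*$, so that $\|x-x^*\|^2$ is a Lyapunov function. We replace this function by an unknown, possibly nonconvex, sum of functions of one variable. Each summand must have a Lipschitz derivative, be constant on no interval, and have positive outward slope near each infinite end of its domain. We give a method whose whole sequence converges under this condition.

If the mapping is Lipschitz and the summands satisfy a flatness bound of fixed order, the number of evaluations needed for residual $\varepsilon$ is polynomial in the dimension, $1/\varepsilon$ and the problem constants. On a cube, for polynomial or analytic summands with known bounds, a randomized variant is polynomial in $\log(1/\varepsilon)$. Without separability, deterministic methods can need exponentially many evaluations.

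## 1 Introduction

Let $X=X_1\times\dots\times X_n$, where $X_i=[l_i,u_i]\cap\mathbb R$ and $-\infty\le l_i<u_i\le+\infty$. After a translation, $0\in X$. For a continuous $F:X\to\mathbb R^n$, the problem $NCP(X,F)$ asks for $x^*\in X$ with
$$F(x^*)^T(x-x^*)\ge0\qquad\forall x\in X.\tag{1.1}$$
The classical complementarity problem is the case $X=\mathbb R^n_+$. The solutions are the zeros of the residual
$$e(x)=x-P_X[x-F(x)].$$
A point $x^*\in X$ is a *Minty solution* if
$$F(x)^T(x-x^*)\ge0\qquad\forall x\in X.\tag{1.2}$$

Sun [13, Theorems 3.3 and 3.4] proved convergence of his method under a *solvability condition*: (1.1) has solutions, and each satisfies (1.2). To weaken it, we use his rule for discarding blocked components. Put $\hat F_i(x)=0$ if $x_i=l_i$ and $F_i(x)\ge0$, or if $x_i=u_i$ and $F_i(x)\le0$. Otherwise put $\hat F_i(x)=F_i(x)$.

**Definition 1.1.** $F$ satisfies the *separable solvability condition* if there are Lipschitz functions $w_i^*:X_i\to\mathbb R$ such that

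(a) $\sum_i w_i^*(x_i)\hat F_i(x)\ge0$ for all $x\in X$;

(b) no $w_i^*$ vanishes identically on an interval of positive length;

(c) for all large $t$, $w_i^*(t)>0$ if $u_i=+\infty$, and $w_i^*(-t)<0$ if $l_i=-\infty$.

We call $w^*$ a *certificate*. We always scale it so that each $w_i^*$ is 1-Lipschitz and $|w_i^*(0)|\le1$.

Condition (a) says that $V(x)=\sum_i\int_0^{x_i}w_i^*$ has nonpositive derivative in the direction $-\hat F$. A Minty solution gives, up to scale, the certificate $w_i^*(t)=t-x_i^*$, since the terms discarded from (1.2) are nonpositive. In general $V$ can be nonconvex, with exponentially many local minima.

Ye and He [15] obtained convergence of the whole sequence from a single Minty solution by accumulating cutting half-spaces; see [3] for set-valued mappings. Anagnostides, Farina, Sandholm and Zhang [2] solved Lipschitz problems with a Minty solution on compact convex sets in time polynomial in $n$ and $\log(1/\varepsilon)$; see also [12]. They also treated harmonic games, which satisfy (1.2) with constant weights. E.-Nagy and Végh [6] search for constant row weights in linear complementarity problems. Daskalakis, Farina and Zhang [4] compute fixed points of $\ell_p$-contractions for even $p$ in polynomial time.

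The Lyapunov functions associated with the Minty, weighted Minty and $\ell_p$ conditions are convex and known up to finitely many parameters. Definition 1.1 requires neither property. The weak Minty condition [5] relaxes (1.2) in another direction, which we do not pursue.

Our aim is to retain both convergence and polynomial cost under Definition 1.1. We prove the following.

- Algorithm B converges to a solution for every continuous $F$ that has a certificate. It uses no information about the certificate (Theorem 3.2).
- For Lipschitz $F$, under a quantitative form of (b), it needs polynomially many evaluations and convex quadratic programs (Theorem 3.3).
- For Lipschitz $F$ on a cube, with a polynomial or analytic certificate obeying known bounds, a randomized variant has cost polynomial in $\log(1/\varepsilon)$ in the real-number model (Theorem 3.4 and Corollary 3.1).

The method projects in a space of candidate certificates. Cutting a space of dual objects at a fixed point of the current candidate is the idea of [10], developed for variational inequalities in [16]. The link between such duals and Lyapunov functions appears in [1], and Lyapunov functions are learned from counterexamples in [11]. Projecting a fixed point onto outer approximations goes back to [8], and our use of strict cuts follows [2].

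The new difficulty is that a candidate may be nearly zero on long intervals, and then it gives no strict cut. The constraint that excludes this is nonconvex. We handle it by combining polynomially many projections, each kept away from zero at one point.

## 2 Basic Preliminaries

In Sections 2 and 3, $F$ is continuous and has a certificate $w^*$. The distance to the empty set is $+\infty$.

**Lemma 2.1.** Let $D'\subset D\ne\emptyset$ be closed convex subsets of a Hilbert space, and let $v=P_D(0)$. Then
$$\operatorname{dist}(0,D')^2\ge\|v\|^2+\operatorname{dist}(v,D')^2.$$

*Proof.* For $z\in D$ we have $\langle v,z-v\rangle\ge0$, so $\|z\|^2\ge\|v\|^2+\|z-v\|^2$. □

**Lemma 2.2** (shallow cuts; see [7, Section 3.3]). Let $S\subset\mathbb R^N$, $N\ge2$, be an ellipsoid with centre $c$. If the boundary of a half-space meets $c+(S-c)/(2N)$, then the part of $S$ in that half-space lies in an explicitly computable ellipsoid of volume at most $e^{-c_0/N}\operatorname{vol}S$. Here $c_0>0$ is an absolute constant.

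Let $H$ be the Hilbert space of tuples $w=(w_1,\dots,w_n)$ of locally absolutely continuous functions $w_i:X_i\to\mathbb R$ with
$$\|w\|^2=\sum_i\Big(w_i(0)^2+\int_{X_i}\frac{w_i'(t)^2}{(1+|t|)^2}\,dt\Big)<\infty.$$
Then $\|w^*\|\le2\sqrt n$. For $R\ge1$, put $X(R)=X\cap[-R,R]^n$ and
$$E=(1+R)^2,\qquad M=\max\{1,\max_{X(R)}\|F\|\}.$$
Let $\omega$ be the modulus of continuity of $F$ on $X(R)$. The Cauchy–Schwarz inequality gives
$$\sum_i w_i(y_i)^2\le E^2\|w\|^2\qquad\forall y\in X(R).\tag{2.1}$$
Hence, for $y\in X(R)$, the linear functional
$$\varphi_y(w)=\sum_iw_i(y_i)\hat F_i(y)$$
has norm at most $EM$.

The algorithms store a growing finite list of points $y$, and we write
$$K=\{w\in H:\varphi_y(w)\ge0\text{ for all stored }y\}.$$
This closed convex cone can only shrink, and it always contains $w^*$.

A *cell* is a bounded box $Q=\prod[a_i,b_i]\subset X$ with $a_i<b_i$. Define
$$C(Q)=\{w\in H:\ w_i(a_i)\le-1\text{ whenever }a_i>l_i,\quad w_i(b_i)\ge1\text{ whenever }b_i<u_i\},$$
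$$c(Q)=\operatorname{dist}(0,K\cap C(Q)).$$
The number $c(Q)$ never decreases during a run. The set $C(Q)$ is preserved by adding nonnegative multiples of its elements.

For $w\in C(Q)$ there is $x\in Q$ such that, for each $i$,
$$w_i(x_i)=0,\quad\text{or}\quad x_i=l_i,\ w_i(x_i)>0,\quad\text{or}\quad x_i=u_i,\ w_i(x_i)<0.\tag{2.2}$$
Indeed, $w_i(a_i)>0$ forces $a_i=l_i$, and $w_i(b_i)<0$ forces $b_i=u_i$. In the remaining case the intermediate value theorem applies.

**The test.** Let $x$ lie in a cell $Q$ whose sides have length at most $\rho$. If $\|e(x)\|_\infty\le\rho$, accept $x$. Otherwise choose $j$ with $|e_j(x)|=\|e(x)\|_\infty$, and let $\sigma=\operatorname{sign}e_j(x)$. Form $y$ from $x$ by replacing $x_j$ with $a_j$ if $\sigma=1$, and with $b_j$ if $\sigma=-1$. Accept $x$ if $\sigma F_j(y)\le\rho$, and reject it otherwise.

**Theorem 2.1.** Let $Q\subset X(R)$. If the test accepts $x$, then $\|e(x)\|_\infty\le\rho+\omega(\rho)$. If it rejects $x$, and $w\in C(Q)$ satisfies (2.2), then $\varphi_y(w)<-\rho$.

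*Proof.* We may assume $\|e(x)\|_\infty>\rho$ and, by symmetry, $\sigma=1$. Then
$$\rho<e_j(x)\le\min\{F_j(x),\,x_j-l_j\}.$$
On acceptance, $e_j(x)\le F_j(y)+\omega(\rho)\le\rho+\omega(\rho)$.

Suppose $x$ is rejected. Since $x_j-a_j\le\rho$, we have $l_j<a_j<u_j$. Thus $\hat F_j(y)=F_j(y)>\rho$ and $w_j(y_j)\le-1$. For $i\ne j$ we have $y_i=x_i$. Moreover $\hat F_i(y)\le0$ if $y_i=l_i$, and $\hat F_i(y)\ge0$ if $y_i=u_i$. So (2.2) makes all the other terms of $\varphi_y(w)$ nonpositive. □

We next prepare the construction of small cells. Given $Q$ and $\rho\in(0,1]$, divide each side longer than $\rho$ into $\lceil2(b_i-a_i)/\rho\rceil$ equal intervals, called *windows*. Their lengths lie in $[\rho/3,\rho/2]$. Number the windows $p=1,\dots,m$, and let $i(p)$ be the coordinate of window $p$. If $Q\subset X(R)$, then $m\le6nR/\rho$.

Let $s_{p,1},s_{p,2},\dots$ be the points of window $p$ at the relative positions $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$. For $r\ge1$ and $\sigma=\pm1$, put
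$$D_0=K\cap C(Q),\qquad D_{p,r,\sigma}=\{w\in D_0:\ \sigma w_{i(p)}(s_{p,r})\ge1\}.$$

By (b) and compactness, there is $g=g(R,\rho)\in(0,1]$ such that $\max_J|w_i^*|\ge2g$ for every $i$ and every closed interval $J\subset X_i\cap[-R,R]$ of length at least $\rho/3$.

**Theorem 2.2.** Suppose $Q\subset X(R)$, $B\ge1$ and $c(Q)\le B$. Then, for every window $p$,
$$\min_{r,\sigma}\{r+\operatorname{dist}(0,D_{p,r,\sigma})\}\le W:=12BE\sqrt n/g.\tag{2.3}$$

*Proof.* Put $r_0=\lceil1/g\rceil$. Every point of the window is within $1/r_0\le g$ of some $s_{p,r}$ with $r\le r_0$. Hence $|w^*_{i(p)}(s_{p,r})|\ge g$ for one such $r$.

Let $v_0=P_{D_0}(0)$ and $\mu=5E\sqrt n/g$. By (2.1), the values of $(2/g)w^*$ at the endpoints of the sides of $Q$ have modulus at most $\mu-1$. So both $\mu v_0$ and $\mu v_0+(2/g)w^*$ belong to $D_0$. Their $i(p)$-th components differ by at least 2 at $s_{p,r}$. One of them therefore lies in $D_{p,r,\sigma}$ for some $\sigma$, and its norm is at most $2\mu B$. Finally, $r_0+2\mu B\le W$. □

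**Remark 2.1.** Theorem 2.2 does not require a multiple of $w^*$ to lie in $C(Q)$. This allows the search to continue in any cell for which $c(Q)$ stays bounded.

## 3 Algorithms and Convergence Properties

**ALGORITHM A** (refinement of a cell)

Given a cell $Q$, a budget $B\ge1$ and $\rho\in(0,1]$:

1. If $c(Q)>B$, return *failure*. Otherwise put $v_0=P_{D_0}(0)$.
2. For each window $p$, choose $(r,\sigma)$ attaining the minimum in (2.3). Put $s_p=s_{p,r}$ and $v_p=P_{D_{p,r,\sigma}}(0)$.
3. Choose $t_1,\dots,t_m\in[0,4m]$ such that $w=v_0+\sum_pt_pv_p$ satisfies
$$|w_{i(p)}(s_p)|\ge1\qquad(p=1,\dots,m).\tag{3.1}$$
4. On each side $[a_i,b_i]$, mark $a_i$ negative, $b_i$ positive, and each $s_p$ on that side with the sign of $w_i(s_p)$. Select two consecutive marked points with signs $-,+$. Let $Q'$ be the product of the selected intervals.
5. Choose $x\in Q'$ satisfying (2.2), and test it in $Q'$. If it is accepted, return $(x,Q',w)$. Otherwise store $y$ and go to Step 1.

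Call one execution of Steps 2–5 a *pass*. A pass evaluates $F$ at most twice.

The steps are well defined. The search in Step 2 ends when $r$ exceeds the best value found. In Step 3, draw the $t_p$ independently and uniformly. The coefficient of $t_p$ in the $p$-th expression in (3.1) has modulus at least 1, so that inequality fails with probability at most $1/(2m)$. A draw therefore succeeds with probability at least $1/2$. Our results hold for any choice satisfying (3.1). Finally, $w\in K\cap C(Q)$, so Step 4 gives a cell $Q'\subset Q$ with sides at most $\rho$ and $w\in C(Q')$.

Each projection is a finite convex quadratic program, since its constraints involve only point values. The reproducing kernel of each component of $H$ is $1+\int_0^{\min(|s|,|t|)}(1+\tau)^2d\tau$ if $st>0$, and 1 otherwise. Thus $w_i$ is piecewise of the form $\alpha+\beta(1+|t|)^3$, and (2.2) can be solved explicitly.

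**ALGORITHM B**

Start with $K=H$, $k=0$ and an empty stack. Repeat:

1. If the stack is empty, choose an integer $R\ge1$ minimizing $R+c(X(R))$. Push the *root* entry $(X(R),\,c(X(R))+1)$.
2. Apply Algorithm A to the top entry $(Q,B)$, with $\rho=1/B$.
3. On failure, remove this entry. Otherwise increase $k$ by 1, set $x^k=x$, and push $(Q',\max\{2\|w\|+1,\,k\})$.

Stored points are never discarded.

By (c), there are an integer $R_*\ge1$ and $\lambda\ge0$ with $\lambda w^*\in C(X(R_*))$. Fix them and put
$$\Gamma=R_*+\lambda\|w^*\|.$$
We can take $\Gamma=1$ if $X\subset[-1,1]^n$, and $\Gamma=O(\sqrt n(1+\|x^*\|_\infty))$ under (1.2).

Every root satisfies $R+c(X(R))\le\Gamma$ when it is chosen. It is removed only after $c(X(R))$ has increased by more than 1. Hence **there are at most $\Gamma^2$ roots, and all cells lie in $X(\Gamma)$**. From now on, $E,M,\omega,g$ refer to $R=\Gamma$.

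**Theorem 3.1.** Let $(Q,B)$ be an entry of the stack. Put $\rho=1/B$ and $T=1+4m^2$, and define $W$ by (2.3). The total number of passes made at this entry is at most
$$1+(1+2mW)(W^2+1)(2TEM/\rho)^2.\tag{3.2}$$
In each of them $\|w\|\le TW$.

*Proof.* By Theorem 2.2, only $D_0$ and the sets $D_{p,r,\sigma}$ with $r\le W$ are ever selected, and all selected projections have norm at most $W$. This gives $\|w\|\le TW$.

Summing over these at most $1+2mW$ sets, put
$$\Phi=\sum_D\min\{\operatorname{dist}(0,D)^2,\ W^2+1\}.$$
No term decreases during the run. Let $\delta=\rho/(2TEM)$. It suffices to show that $\Phi$ gains at least $\delta^2$ between consecutive passes at this entry.

Let $v_0,\dots,v_m$, $w$ and $Q'$ belong to the first of the two passes, and put $t_0=1$. Then $\sum t_p\le T$. Let $D_p'$ be the set that defined $v_p$, as it stands at the start of the second pass. By Lemma 2.1, we need only show that
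$$\operatorname{dist}(v_p,D_p')\ge\delta\quad\text{for some }p.\tag{3.3}$$

Suppose the first pass ended in rejection. By Theorem 2.1, $\varphi_y(v_p)<-\rho/T$ for some $p$. Since $\varphi_y\ge0$ on $D_p'$ and $\|\varphi_y\|\le EM$, (3.3) follows.

Suppose it ended in acceptance. The entry then pushed has since been removed, so now $c(Q')>2\|w\|+1$. If (3.3) were false, we could choose $v_p'\in D_p'$ with $\|v_p'-v_p\|<\delta$ for all $p$. Then $w'=\sum t_pv_p'\in K$ and $\|w'-w\|\le1/(2E)$. By (2.1), $2w'\in K\cap C(Q')$. But $\|2w'\|\le2\|w\|+1$, a contradiction. □

**Theorem 3.2.** If $F$ is continuous on $X$ and satisfies the separable solvability condition, then Algorithm B generates an infinite sequence $\{x^k\}$ that converges to a solution of $NCP(X,F)$.

*Proof.* By Theorem 3.1, every call of Algorithm A ends. Call an entry *permanent* if it is never removed. There are finitely many roots, so the last one is permanent.

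Whenever a permanent entry is on top of the stack, another pass is made at it. By Theorem 3.1 it has a last pass. That pass must end in acceptance, and the entry it pushes must be permanent.

We obtain permanent entries $(Q^j,B_j)$ with $Q^0\supset Q^1\supset\cdots$. An entry pushed together with $x^k$ has budget at least $k$, so $B_j\to\infty$. The sides of $Q^{j+1}$ are at most $1/B_j$, so the cells intersect in a single point $\bar x$. All iterates produced after $Q^j$ is pushed lie in $Q^j$. Hence $x^k\to\bar x$.

By Theorem 2.1, the iterate produced with $Q^{j+1}$ has residual at most $1/B_j+\omega(1/B_j)$, which tends to zero. Continuity gives $e(\bar x)=0$. □

For the cost estimates we quantify (b). Suppose that, for some $\kappa,\nu\ge1$ and all $i$,
$$\max_J|w_i^*|\ge|J|^\nu/\kappa\quad\text{for all closed intervals }J\subset X_i\cap[-\Gamma,\Gamma]\text{ with }|J|\le1.\tag{3.4}$$
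Under (1.2), this holds with $\nu=1$ and $\kappa=2\max\{1,\|x^*\|_\infty\}$.

**Theorem 3.3.** In addition to the hypotheses of Theorem 3.2, assume (3.4). Let $L\ge1$ bound both $\|F\|$ and a Lipschitz constant of $F$ on $X(\Gamma)$. For every $\varepsilon\in(0,1)$, Algorithm B produces an iterate with $\|e(x^k)\|_\infty\le\varepsilon$ within
$$(2nL\kappa\Gamma/\varepsilon)^{O(\nu^2)}$$
evaluations of $F$. A bound of the same form holds for the number and size of its quadratic programs.

*Proof.* We may take $g=(\rho/3)^\nu/(2\kappa)$. At an entry with budget $B$, both (3.2) and $2TW+1$ are then at most
$$P(B)=(2nL\kappa\Gamma B)^{C\nu},$$
where $C$ is an absolute constant.

Put $Y=2L/\varepsilon$. By Theorem 2.1, any acceptance at an entry with budget at least $Y$ gives the required residual. Consider the run up to the first such acceptance.

At most $\Gamma^2+Y$ entries have budget below $Y$, since the entry pushed with $x^k$ has budget at least $k$. All earlier acceptances occur at these entries, so there are at most $Y'=(\Gamma^2+Y)P(Y)$ of them. Consequently at most $\Gamma^2+Y'$ entries have been pushed, each with budget at most $Y'$. The number of passes is at most $(\Gamma^2+Y')P(Y')$, which has the stated form.

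A pass solves $O(1+mW)$ quadratic programs, a failure solves one, and the choice of a root solves $O(\Gamma)$. Each has at most $2n+1$ constraints besides the stored ones. □

**Remark 3.1.** The degree of this polynomial is large, and the method stores all its cuts. The gain over [13, 15] is the larger class of problems at a cost that stays polynomial in $n$. Exhaustive search of a grid would cost exponentially much in $n$.

For smoother certificates, an ellipsoid can replace the projections. Let $X=[-1,1]^n$ and $\Gamma=1$. Given $\varepsilon\in(0,1)$ and an integer $d\ge1$, put
$$N=n(d+1),\quad\rho=\frac{\varepsilon}{2L},\quad g=\frac{(\rho/7)^\nu}{2\kappa},\quad\theta=\frac{g\rho}{500N^4},\quad\eta=\frac{\theta\rho}{4NL}.$$

**Theorem 3.4.** Let $X=[-1,1]^n$, and assume the hypotheses of Theorem 3.3. Suppose each $w_i^*$ is uniformly within $\eta$ of a polynomial $w_i^\circ$ of degree at most $d$. Given $L,\kappa,\nu,d,\varepsilon$, a randomized method almost surely finds $x$ with $\|e(x)\|_\infty\le\varepsilon$, using
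$$O\big(N^2[\nu\log(2L/\varepsilon)+\log(N\kappa)]\big)\tag{3.5}$$
evaluations of $F$. Its expected number of real arithmetic operations, square roots and uniform samples from a ball is polynomial in (3.5).

*Proof.* Identify a tuple of polynomials with its vector of Chebyshev coefficients in $\mathbb R^N$, and write $|\cdot|$ for the Euclidean norm of that vector. Each $w_i^\circ$ is bounded by 3, so orthogonality gives $|w^\circ|\le5\sqrt n$. Let $U$ be the ball of radius $\eta$ about $w^\circ$.

We maintain an ellipsoid $S\supset U$ with centre $c$, starting from the ball of radius $6\sqrt n$ about 0. Draw $w$ uniformly from $c+(S-c)/(2N)$. If $|w|>6\sqrt n$, apply Lemma 2.2 to the half-space $\{z:w^Tz\le|w|^2\}$, which contains $U$, and draw again. Otherwise proceed as follows.

*Finding a cell.* For each $i$, start from $[-1,1]$. While the interval is longer than $\rho$, look among the $d+1$ Chebyshev nodes of its middle third for a point $s$ with $|w_i(s)|\ge\theta$. If there is none, discard $w$ and draw again. Otherwise replace the left endpoint by $s$ if $w_i(s)<0$, and the right endpoint if $w_i(s)>0$. After $O(\log(2/\rho))$ steps per coordinate, we have a cell $Q$ with sides at most $\rho$ and $w/\theta\in C(Q)$.

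*A draw is discarded with probability less than $1/2$.* For the analysis only, divide each $X_i$ into $\lceil12/\rho\rceil$ equal intervals. Their lengths lie in $[\rho/7,\rho/6]$. By (3.4) and $\eta\le g$, each contains a point $s$ with $|w_i^\circ(s)|\ge g$. Fix these points; there are at most $13n/\rho$ of them.

For one such point, let $h=\max_{z\in S}|z_i(s)-c_i(s)|$. Since $w^\circ\in S$, we have $|c_i(s)|+h\ge g$. If $h\le g/2$, then $|w_i(s)|\ge g/4\ge2N\theta$. If $h>g/2$, note that $w_i(s)$ is distributed as $c_i(s)+h\xi_1/(2N)$, with $\xi$ uniform in the unit ball. The density of $\xi_1$ is at most $\sqrt N$, so
$$\Pr\{|w_i(s)|<2N\theta\}\le16N^{5/2}\theta/g.$$
The sum of these probabilities is at most $208/500$.

Outside these events, $|w_i|$ reaches $2N\theta$ on every interval of length at least $\rho/3$. The maximum modulus of a polynomial of degree $d$ on an interval is at most $2d+1\le2N$ times its maximum modulus at the Chebyshev nodes. So a suitable node always exists.

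*Cutting.* Choose $x\in Q$ as in (2.2), but replace $w_i(x_i)=0$ by $|w_i(x_i)|\le\theta\rho/(2nL)$. Bisection finds it in logarithmically many steps per coordinate, because $|w_i'|\le6d^2\sqrt N$. Apply the test. On acceptance, $\|e(x)\|_\infty\le\varepsilon$, and we stop.

On rejection, the proof of Theorem 2.1 gives
$$\varphi_y(w)\le-\theta\rho+\theta\rho/2=-\theta\rho/2.$$
For $z\in U$, condition (a) gives
$$\varphi_y(z)\ge-(\sqrt n+\sqrt{d+1})L\eta\ge-\theta\rho/2.$$
Thus the half-space $\{z:\varphi_y(z)\ge\varphi_y(w)\}$ contains $U$. Apply Lemma 2.2 to it and draw again.

Since $S$ always contains $U$, there are $O(N^2\log(6\sqrt n/\eta))$ ellipsoid updates. This gives (3.5). Discarded draws use no evaluations, and at most two draws are expected per update. □

**Corollary 3.1.** Let $F$ have a certificate on $[-1,1]^n$, and let $L\ge1$ bound its norm and its Lipschitz constant. In each case below, given the listed parameters, the expected cost in Theorem 3.4 is polynomial in $n$, $\log(2L/\varepsilon)$ and the quantities indicated.

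(i) Each $w_i^*$ is a polynomial of degree at most $d$ with $\max|w_i^*|\ge1/\kappa_0$, where $d,\kappa_0\ge1$. The quantities are $d$ and $\log\kappa_0$.

(ii) Condition (3.4) holds, and each $w_i^*$ extends analytically, with modulus at most $A\ge1$, to the Bernstein ellipse of parameter $1+\tau$, where $0<\tau\le1$. The quantities are $\nu$, $1/\tau$ and $\log(\kappa A)$.

*Proof.* In (i), Chebyshev's growth inequality gives $\max_J|w_i^*|\ge(|J|/8)^d/\kappa_0$. So (3.4) holds with $\nu=d$ and $\kappa=8^d\kappa_0$.

In (ii), approximation of degree $d$ has error at most $2A\tau^{-1}(1+\tau)^{-d}$ [14, Theorem 8.2]. Since $1/\eta$ grows only polynomially with $d$, it suffices to take
$$d=O\big(\tau^{-1}[\nu\log(2L/\varepsilon)+\log(2n\kappa A/\tau)]\big).\qquad\square$$

## 4 Examples

These examples are worked by hand; no numerical experiments are reported.

**Example 1** (no strictly convex Lyapunov function). Let Lipschitz functions $w_i$ satisfy (b) and (c), with $w_i(l_i)\le0\le w_i(u_i)$ at finite bounds. Then $w$ is a certificate for
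$$F(x)=G(x)\,(w_1(x_1),\dots,w_n(x_n))^T$$
whenever the matrix function $G$ is continuous and $G+G^T$ is positive semidefinite.

In particular, take $X=\mathbb R^2$, $f(t)=t+2\sin t$ and $F(x)=(-f(x_2),f(x_1))^T$. Since $tf(t)>0$ for $t\ne0$, the origin is the only solution. Each positive level set of $V(x)=\int_0^{x_1}f+\int_0^{x_2}f$ is a closed orbit of $-F$.

On the line $(\pi+t,\pi-t)$, the function $V$ has a strict local maximum at $t=0$ and tends to infinity in both directions. So one orbit contains three collinear points. Any $C^1$ function $U$ with $\nabla U^TF\ge0$ is constant on that orbit, and cannot be strictly convex. Hence (1.2) fails, even after inserting positive weights or changing the inner product. Theorems 3.2 and 3.3 apply.

**Example 2** (the original method can cycle). Let $s,\eta,\gamma$ be any admissible parameters of Algorithm B in [13], and put $a=3+2/\gamma$. On $X=\mathbb R$, let $F$ be the odd, piecewise linear function that interpolates
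$$F(0)=0,\qquad F(1)=a/s,\qquad F(a-1)=-\gamma\eta a^2/(2s),\qquad F(a)=1,$$
and has slope 1 beyond $a$. A multiple of $F$ is a certificate.

From $x=1$, the first trial point in [13] is $1-a$. It is accepted because $F(1-a)\ge\eta F(1)$. The next iterate is
$$1-\frac{\gamma\eta a^2}{sF(1-a)}=-1.$$
By symmetry, that method alternates forever between the nonsolutions $\pm1$.

**Example 3** (Minty problems and $\ell_p$ fixed points). On the cube, (1.2) is the case $d=\nu=1$, $\kappa=2$ of Theorem 3.4.

Next let $\Psi$ be a self-map of the cube, nonexpansive in $\ell_p$ for an even $p$, with fixed point $x^*$. For $F(x)=x-\Psi(x)$ we have $e=F$, and Hölder's inequality gives
$$\sum_i(x_i-x_i^*)^{p-1}F_i(x)\ge0.$$
Corollary 3.1(i) applies with $d=p-1$, $\kappa_0=p2^p$ and $L=2\sqrt n$.

Thus, on the cube, the Minty problems of [2] and the contractions of [4] are special cases of Corollary 3.1. We claim no bit-complexity bound and no extension to general convex sets.

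**Example 4** (separability cannot be dropped). By [9], there are constants $L_0,\varepsilon_0>0$ with the following property. For self-maps $\Psi$ of $[-1,1]^m$ that are $L_0$-Lipschitz in $\ell_\infty$, every deterministic method needs $2^{\Omega(m)}$ evaluations in the worst case to find $u$ with $\|u-\Psi(u)\|_\infty\le\varepsilon_0$.

Let $X=[-1,1]^{2m}$ and $v^*\in\{\pm\frac12\}^m$. Choose smooth functions $\chi,h$ of $\|v-v^*\|$ with values in $[0,1]$ as follows:

- $\chi=0$ up to radius $1/4$, and $\chi=1$ from radius $1/3$;
- $h=1$ up to radius $1/8$, and $h=0$ from radius $1/4$.

Put
$$F(u,v)=(u-\chi(v)\Psi(u),\,0),\qquad V(u,v)=\|v-v^*\|^2+\frac{c}{m}h(v)\|u\|^2.$$
For a small absolute constant $c>0$ we have $\|\nabla_vV\|\ge\|v-v^*\|$. So the only critical point of $V$ is the nondegenerate minimum $(0,v^*)$. Also $\nabla V^T\hat F\ge0$, because $\hat F=(u,0)$ wherever $h>0$. The norm and Lipschitz constant of $F$ are $O(\sqrt m)$.

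Suppose a deterministic method reaches residual $\varepsilon_0$ on all these problems with at most $q<2^m-1$ evaluations. Run it on $(u-\Psi(u),0)$ for at most $q$ evaluations. Its queries and output miss one of the $2^m$ disjoint balls of radius $1/3$ about the possible points $v^*$. The run therefore coincides with the run for that $v^*$, and it returns an $\varepsilon_0$-fixed point of $\Psi$. Hence $q\ge2^{\Omega(m)}$.
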